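# Second-Order Convergence of Trust Region Algorithms Using Radial Basis Functions with a Linear Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wild and Shoemaker proved first-order convergence of derivative-free trust region algorithms whose models are twice continuously differentiable radial basis function (RBF) interpolants with a linear tail. We determine when models of this form give second-order convergence. We study a variant of their algorithm that reduces the radius only after interpolating at $(n+1)(n+2)/2$ uniformly poised points. To each radial function $\phi$ that is conditionally positive definite of order two in every dimension we attach an explicit index $\omega_\phi(\Delta)$. For $n\ge3$, a second-order criticality measure tends to zero for every poisedness constant, every run, and every sufficiently smooth objective that is bounded below if and only if $\omega_\phi(\Delta)\to0$ as $\Delta\to0$. Gaussians and multiquadrics meet this condition. Cubic and thin-plate spline models do not, and they can stall at a strict saddle point. We also show that the models on poised sets of exactly this size are fully quadratic if and only if $\omega_\phi(\Delta)=O(\Delta)$.

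## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and bounded below, and only its values can be computed. Evaluations are taken to be far more costly than the construction or minimization of a model. The ORBIT algorithm [23] treats (1.1) by a trust region method with RBF models that have a linear polynomial tail. Wild and Shoemaker [24, Theorem 3.2] proved that such methods give $\nabla f(x_k)\to0$ when $\nabla f$ is Lipschitz and the model Hessians are uniformly bounded.

That theorem does not exclude saddle points, and it treats the cubic, multiquadric, and Gaussian radial functions alike. The closing section of [24] proposes a quadratic tail as a route to second-order convergence. It also suggests, without proof, that RBF models on at least $(n+1)(n+2)/2$ points are fully quadratic with probability one. We show that the linear tail already suffices for some radial functions, and we identify them exactly.

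Related work on optimization falls into two groups. The first extends the first-order theory, both to RBF methods for constrained and multiobjective problems [2, 19] and to complexity bounds for fully linear models [6, 7, 13]. The second establishes second-order convergence and complexity [5, 8, 14] by assuming, or constructing, models with quadratic accuracy. We know of no earlier second-order convergence theorem for RBF models with a linear tail.

The closest results come from approximation theory. Interpolants with smooth kernels tend to polynomial interpolants as the kernel is flattened, under suitable nondegeneracy conditions [11, 20]. Kernels of finite smoothness have polynomial or polyharmonic limits [1, 17, 21]. For polyharmonic kernels, the degree of the tail is known to govern the local order of accuracy [12, 16]. These results suggest which of the familiar kernels should succeed. What we add is a two-sided error estimate that assumes no expansion or smoothness of the kernel at the origin, together with a proof that the resulting condition is necessary for the algorithm itself.

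We first show that second-order convergence needs less than full quadratic accuracy. Section 2 introduces the accuracy that we use, and Section 3 analyzes a trust region algorithm under it. The algorithm differs from that of [24] in several respects. It uses the Euclidean norm, tests the predicted decrease in place of running a criticality loop, and enlarges the radius after every success. Before reducing the radius, it tries a step that attains a fraction of the best model decrease.

We then turn to RBFs. Section 4 defines the index $\omega_\phi$ and proves that it gives the exact order of the error with which the models reproduce quadratics. The main result is Theorem 4.6. If the Hessian of $f$ is bounded and uniformly continuous, in addition to the first-order assumptions, then $\omega_\phi(\Delta)\to0$ gives second-order convergence along the whole sequence. The weaker condition $\liminf\omega_\phi(\Delta)=0$ gives it along a subsequence. First-order convergence holds for every radial function in our class, the thin-plate spline included, with a uniformly continuous gradient and no bound on model Hessians.

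Section 5 proves that the two conditions are necessary, for $n\ge3$ and $n\ge2$ respectively, if the guarantee is to hold for every poisedness constant. For cubic and thin-plate spline models we also show that almost every fixed pattern of interpolation points can fail.

## 2 Interpolation Models

We measure the error of a model against the best approximations of $f$ by linear and quadratic polynomials.

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathcal U$ is the closed unit ball, and $\chi_i$ is the $i$th coordinate function. The space $\mathcal P_d$ of polynomials on $\mathbb R^n$ of degree at most $d$ has dimension $p_d$, so $p_1=n+1$ and $p_2=(n+1)(n+2)/2$. A set is $\mathcal P_d$-*unisolvent* if no nonzero member of $\mathcal P_d$ vanishes on it. The letters $c,C$ denote positive constants that may change from line to line.

For a ball $\mathcal B=x+\Delta\mathcal U$, put

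$$E_d=\min_{P\in\mathcal P_d}\max_{\mathcal B}|f-P|,\qquad D=f(x)-\min_{\mathcal B}f .$$

Our second-order criticality measure is

$$\sigma(x)=\max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\}.$$

We use the standard notion of poisedness [9].

**Definition 2.1.** *A set $X\subset\mathcal U$ is $\Lambda$-poised of degree $d$ if it contains $0$, has $p_d$ points, is $\mathcal P_d$-unisolvent, and its Lagrange polynomials $\ell_z\in\mathcal P_d$, $z\in X$, satisfy $|\ell_z|\le\Lambda$ on $\mathcal U$.*

We always take $\Lambda$ large enough for such sets to exist. Viewed as tuples they form a compact family, because bounded sequences of Lagrange polynomials have convergent subsequences. The interpolant $q\in\mathcal P_d$ of $f$ on $x+\Delta X$ satisfies

$$\max_{\mathcal B}|f-q|\le(1+p_d\Lambda)E_d.\tag{2.1}$$

### 2.2 Models between Fully Linear and Fully Quadratic

Following [8], a family of models is *fully quadratic* if the model Hessians are uniformly Lipschitz and, with one constant $C$,

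$$\|\nabla^j f-\nabla^j m\|\le C\Delta^{3-j}\quad\text{on }\mathcal B,\qquad j=0,1,2.$$

We need only the following condition on values.

**Definition 2.2.** *Let $d\in\{1,2\}$, $\kappa>0$, and $\omega\in(0,1]$. A continuous model $m$ is $(\kappa,\omega)$-accurate of degree $d$ on $\mathcal B$ if it interpolates $f$ on $x+\Delta X$ for some $\Lambda$-poised set $X$ of degree $d$, and*

$$\max_{\mathcal B}|f-m|\le\kappa\,(E_d+\omega E_1).\tag{2.2}$$

When $d=2$, the number $\omega$ bounds the relative error with which the model captures curvature.

**Lemma 2.3.** *Let $o_j=\max_{y\in\mathcal B}\|\nabla^jf(y)-\nabla^jf(x)\|$. If $f$ is $C^1$ on $\mathcal B$, then*

$$E_2\le E_1\le\Delta o_1,\qquad D\ge\Delta(\|\nabla f(x)\|-o_1).$$

*If $f$ is $C^2$ on $\mathcal B$, then also*

$$E_1\le\tfrac12\Delta^2\max_{\mathcal B}\|\nabla^2f\|,\qquad E_2\le\tfrac12\Delta^2o_2,\qquad D\ge-\tfrac12\Delta^2\big(\lambda_{\min}(\nabla^2f(x))+o_2\big).$$

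*Proof.* The bounds on $E_1$ and $E_2$ follow by comparison with the Taylor polynomials at $x$. For $D$, expand $f(x+\Delta u)$ with $\|u\|=1$. In the first case take $u$ with $u^T\nabla f(x)=-\|\nabla f(x)\|$. In the second take an eigenvector for the least eigenvalue, signed so that $u^T\nabla f(x)\le0$. □

## 3 Derivative-Free Trust Region Methods

Fix $d\in\{1,2\}$ and parameters

$$\eta\in(0,1),\quad 0<\gamma_0<1<\gamma_1,\quad\kappa_d\in(0,1],\quad\kappa_c>0,\quad0<\Delta_0\le\Delta_{\max}.\tag{3.1}$$

The trust regions $\mathcal B_k=x_k+\Delta_k\mathcal U$ will lie in

$$\mathcal L=\{x:f(x)\le f(x_0)\}+\Delta_{\max}\mathcal U.$$

We call a model *certified* if it comes from a designated finite procedure, which for RBFs will be Algorithm 2. A step computed from a certified model must satisfy

$$m_k(x_k)-m_k(x_k+s_k)\ge\kappa_d\Big(m_k(x_k)-\min_{\mathcal B_k}m_k\Big).\tag{3.2}$$

Measuring criticality by the decrease available in a ball is an idea used extensively in [4]. Replacing the criticality loop by an additional acceptance test is also established practice; see [6].

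---

**Algorithm 1** Iteration $k$.

**1.1.** Form any model $m_k$, for example the ORBIT model.

**1.2.** Choose $s_k$ with $\|s_k\|\le\Delta_k$, satisfying (3.2) if $m_k$ is certified. Put $\pi_k=m_k(x_k)-m_k(x_k+s_k)$.

**1.3.** If $\pi_k\ge\kappa_c\Delta_k^3$ and $f(x_k)-f(x_k+s_k)\ge\eta\pi_k$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\gamma_1\Delta_k,\Delta_{\max}\}$.

**1.4.** Otherwise, if $m_k$ is not certified, replace it by a certified model and return to Step 1.2.

**1.5.** Otherwise, the iteration is *unsuccessful*. Set $\Delta_{k+1}=\gamma_0\Delta_k$. Let $x_{k+1}$ be $x_k$ or, optionally, any evaluated point of $\mathcal B_k$ with a lower value of $f$.

---

A *run* is any sequence generated in accordance with these rules.

### 3.1 Global Convergence

We use the following assumptions.

**(AF1)** $f$ is $C^1$ on an open set containing $\mathcal L$. On $\mathcal L$, $f$ is bounded below and $\nabla f$ is uniformly continuous.

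**(AF2)** (AF1) holds, $f$ is $C^2$ on that open set, and $\nabla^2f$ is bounded and uniformly continuous on $\mathcal L$.

**(AM)** Every certified model is $(\kappa,\omega(\Delta_k))$-accurate of degree $d$ on $\mathcal B_k$. Here $\kappa$ is fixed, and $\omega:(0,\Delta_{\max}]\to(0,1]$ satisfies

$$\omega(t\Delta)\le t^{-4}\omega(\Delta)\qquad(0<t\le1).\tag{3.3}$$

**Lemma 3.1.** *Under (AM), at every unsuccessful iteration the quantities associated with $\mathcal B_k$ satisfy*

$$D\le C\big(\Delta_k^3+E_d+\omega(\Delta_k)E_1\big),$$

*where $C$ does not depend on $k$.*

*Proof.* Let $e=\max_{\mathcal B_k}|f-m_k|$ for the certified model. Since $m_k(x_k)=f(x_k)$, condition (3.2) gives $\pi_k\ge\kappa_d(D-e)$. One of the tests in Step 1.3 failed. Thus either $\pi_k<\kappa_c\Delta_k^3$, or

$$(1-\eta)\pi_k<f(x_k+s_k)-m_k(x_k+s_k)\le e.$$

In both cases $D\le C(\Delta_k^3+e)$, and (2.2) applies. □

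**Lemma 3.2.** *If $f$ is bounded below on $\mathcal L$, then $\Delta_k\to0$. Moreover, $\|x_k-x_{k'}\|\to0$, where $k'$ is the first unsuccessful index with $k'\ge k$.*

*Proof.* The values $f(x_k)$ never increase, and a success lowers them by at least $\eta\kappa_c\Delta_k^3$. If there are infinitely many successes, their radii therefore tend to zero. Every radius after the first success is at most $\gamma_1$ times the radius of the latest preceding success, so $\Delta_k\to0$. If there are finitely many successes, the radii eventually decrease geometrically. In either case there are infinitely many unsuccessful iterations, so $k'$ exists.

For large $k$ the cap $\Delta_{\max}$ is inactive. The radii then grow by the factor $\gamma_1$ at each step from $k$ to $k'$, and

$$\|x_k-x_{k'}\|\le\sum_{j=k}^{k'-1}\Delta_j\le\frac{\Delta_{k'}}{\gamma_1-1}\to0.\qquad\square$$

**Theorem 3.3.** *Under (AM), every run of Algorithm 1 has the following properties.*

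*(a) If (AF1) holds, then $\nabla f(x_k)\to0$.*

*(b) If $d=2$, (AF2) holds, and $\lim_{\Delta\to0}\omega(\Delta)=0$, then $\sigma(x_k)\to0$.*

*(c) If $d=2$, (AF2) holds, and $\liminf_{\Delta\to0}\omega(\Delta)=0$, then $\liminf_k\sigma(x_k)=0$.*

*Proof.* At unsuccessful iterations, Lemmas 2.3 and 3.1 give $\|\nabla f(x_k)\|\le C(\Delta_k^2+o_1)$, which tends to zero. Lemma 3.2 and uniform continuity extend this limit to all iterations, proving (a).

If $d=2$ and (AF2) holds, the same two lemmas give

$$-\lambda_{\min}(\nabla^2f(x_k))\le C\big(\Delta_k+o_2+\omega(\Delta_k)\big)\tag{3.4}$$

at unsuccessful iterations. Part (b) now follows in the same way as (a).

For (c), choose $t_j\to0$ with $t_j<\Delta_0$ and $\omega(t_j)\to0$. Let $k_j$ be the last index with $\Delta_{k_j}>\gamma_0t_j$. This iteration is unsuccessful and $\Delta_{k_j}\le t_j$, so $k_j\to\infty$. By (3.3), $\omega(\Delta_{k_j})\le\gamma_0^{-4}\omega(t_j)\to0$. Apply (3.4) and (a). □

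### 3.2 Worst-Case Complexity

For a certified model, let $q_k\in\mathcal P_d$ interpolate $f$ on its poised set, and let $\hat x_k$ minimize $q_k$ on $\mathcal B_k$. Finding $\hat x_k$ is a standard trust region subproblem and requires no evaluation of $f$.

**Theorem 3.4.** *Suppose that $d=2$, (AF2) and (AM) hold, $\nabla^2f$ is Lipschitz on $\mathcal L$, and $\omega(\Delta)=O(\Delta)$. For $\epsilon_g,\epsilon_H\in(0,1]$, there is an unsuccessful iteration $k=O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ with*

$$\|\nabla f(\hat x_k)\|\le\epsilon_g,\qquad\lambda_{\min}(\nabla^2f(\hat x_k))\ge-\epsilon_H.$$

*Proof.* Let $k$ be unsuccessful. Lemmas 2.3 and 3.1 give $D\le C\Delta_k^3$. By (2.1), it follows that $q_k-q_k(x_k)\ge-C\Delta_k^3$ on $\mathcal B_k$.

Put $s=\hat x_k-x_k$. Either $\nabla q_k(\hat x_k)=0$, or $\|s\|=\Delta_k$ and this gradient is a negative multiple of $s$. In the latter case, since $q_k$ is quadratic,

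$$\Delta_k\|\nabla q_k(\hat x_k)\|=-\tfrac32\big(q_k(x_k+s)-q_k(x_k)\big)-\tfrac12\big(q_k(x_k-s)-q_k(x_k)\big)\le C\Delta_k^3.$$

The polynomial $q_k$ differs from the quadratic Taylor polynomial of $f$ at $x_k$ by $O(\Delta_k^3)$ on $\mathcal B_k$. By equivalence of norms on $\mathcal P_2$, their gradients differ there by $O(\Delta_k^2)$. Hence $\|\nabla f(\hat x_k)\|\le C\Delta_k^2$. Inequality (3.4) and the Lipschitz Hessian give $\lambda_{\min}(\nabla^2f(\hat x_k))\ge-C\Delta_k$.

It thus suffices to reach an unsuccessful iteration with $\Delta_k\le\delta=c\min\{\epsilon_g^{1/2},\epsilon_H\}$, where $c\le\Delta_0$ is small. Up to and including the first such iteration, all radii exceed $\gamma_0\delta$. The numbers $N_s$ and $N_u$ of earlier successful and unsuccessful iterations therefore satisfy

$$N_s\le\frac{f(x_0)-\inf_{\mathcal L}f}{\eta\kappa_c\gamma_0^3\delta^3},\qquad\gamma_0\delta<\Delta_0\gamma_1^{N_s}\gamma_0^{N_u}.$$

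Consequently $N_s+N_u=O(\delta^{-3})$. □

The order $\epsilon_g^{-3/2}$ is already attained by finite-difference cubic regularization [3, 10]. Section 4 will show that RBF models with a linear tail can attain it too.

The point $\hat x_k$ also removes the need to minimize $m_k$ globally. By (2.1), $f(\hat x_k)\le\min_{\mathcal B_k}f+CE_d$. Hence Lemma 3.1, and with it both theorems, remain valid if $\min_{\mathcal B_k}m_k$ in (3.2) is replaced by $m_k(\hat x_k)$.

## 4 Radial Basis Functions

Let $\mathcal Y\subset\mathcal U$ be finite and $\mathcal P_1$-unisolvent. The *RBF model on* $x+\Delta\mathcal Y$ is the interpolant of $f$ on that set of the form

$$m(x+s)=\sum_{z\in\mathcal Y}w_z\,\phi(\|s-\Delta z\|)+P(s),\qquad P\in\mathcal P_1,\quad\sum_zw_z=0,\quad\sum_zw_zz=0.\tag{4.1}$$

These are the models of [24]. We now determine the function $\omega$ for which they satisfy (AM).

### 4.1 An Index for Conditionally Positive Definite Functions

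Let $\mathcal F$ consist of the functions $\phi(r)=\psi(r^2)$, with $\psi\in C[0,\infty)\cap C^\infty(0,\infty)$, such that

$$\psi''(t)=\int_{[0,\infty)}e^{-st}\,d\nu(s)\qquad(t>0)$$

for a nonnegative measure $\nu$ with $\nu((0,\infty))>0$. By the theorems of Micchelli [18] and Guo, Hu, and Sun [15], these are the continuous radial functions that are conditionally positive definite of order two on every $\mathbb R^n$. The class contains all the examples in [24].

**Definition 4.1.** *For $\phi\in\mathcal F$ and $\Delta>0$, write $a=s\Delta^2$ and set*

$$A(\Delta)=\int\frac{d\nu(s)}{(1+a)^2},\qquad B(\Delta)=\int\frac{a\,d\nu(s)}{(1+a)^3},\qquad\omega_\phi(\Delta)=\frac{B(\Delta)}{A(\Delta)}.$$

The proof of Lemma 4.2 shows that $A$ is finite, so $\omega_\phi$ is continuous and $0<\omega_\phi<1$. For $0<t\le1$ we have $A(t\Delta)\ge A(\Delta)$ and $B(t\Delta)\le t^{-4}B(\Delta)$, which gives (3.3). Tonelli's theorem yields a formula that does not involve $\nu$:

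$$\omega_\phi(\Delta)=1-\frac{\int_0^\infty u^2e^{-u}\psi''(u\Delta^2)\,du}{2\int_0^\infty ue^{-u}\psi''(u\Delta^2)\,du}.\tag{4.2}$$

Table 4.1 follows by substitution in (4.2) and expansion at $\Delta=0$.

**Table 4.1:** The index of common radial functions ($\gamma>0$; limits and orders are as $\Delta\to0$).

| Type | $\phi(r)$ | $\psi''(t)$, up to a positive factor | $\omega_\phi(\Delta)$ |
|---|---|---|---|
| Power, $2<\beta<4$ | $r^\beta$ | $t^{\beta/2-2}$ | $1-\beta/4$ |
| Thin-plate spline | $r^2\log r$ | $t^{-1}$ | $1/2$ |
| Matérn 3/2 | $(1+r)e^{-r}$ | $t^{-1/2}e^{-\sqrt t}$ | $\to1/4$ |
| Matérn 5/2 | $(1+r+r^2/3)e^{-r}$ | $e^{-\sqrt t}$ | $\Theta(\Delta)$ |
| Multiquadrics, $\beta<2$, $\beta\ne0,1$ | $\pm(\gamma^2+r^2)^\beta$ | $(\gamma^2+t)^{\beta-2}$ | $\Theta(\Delta^2)$ |
| Gaussian | $e^{-r^2/\gamma^2}$ | $e^{-t/\gamma^2}$ | $\Delta^2/(\gamma^2+\Delta^2)$ |

If $\psi''(0+)<\infty$, then $\nu$ is finite and $\omega_\phi\to0$ by dominated convergence. The converse fails. For $\psi''(t)=\log(1+1/t)$ we have $d\nu=(1-e^{-s})\,ds/s$, so $B\le1/2$ while $A\to\infty$.

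Let $\delta_y$ denote evaluation at $y$. Let $\mathcal N$ be the space of finite combinations $\alpha=\sum_y\alpha_y\delta_y$, with points in $\mathcal U$, that annihilate $\mathcal P_1$. Write $\|\alpha\|_1=\sum_y|\alpha_y|$, and let $\mathcal N(\mathcal Y)$ be the subspace supported on $\mathcal Y$. On $\mathcal N$ define

$$[\alpha,\alpha']=\frac1{\Delta^4A(\Delta)}\sum_{y,z}\alpha_y\alpha'_z\,\phi(\Delta\|y-z\|)$$

and

$$Q(\alpha,\alpha')=\tfrac12\sum_{y,z}\alpha_y\alpha'_z\|y-z\|^4=\sum_{y,z}\alpha_y\alpha'_z\big(\|y\|^2\|z\|^2+2(y^Tz)^2\big).$$

The form $Q$ vanishes if either argument annihilates $\mathcal P_2$.

**Lemma 4.2.** *Let $\phi\in\mathcal F$, $\Delta>0$, and $\omega=\omega_\phi(\Delta)$.*

*(a) There is an absolute constant $C$ such that, for $\alpha,\alpha'\in\mathcal N$,*

$$\big|[\alpha,\alpha']-Q(\alpha,\alpha')\big|\le C\omega\|\alpha\|_1\|\alpha'\|_1,\qquad\big|[\alpha,\alpha']\big|\le C\|\alpha\|_1\|\alpha'\|_1.$$

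*(b) Let $r\ge2$ be an integer. Let $\mathcal C$ be a compact family of $p$-tuples of distinct points of $\mathcal U$, on each of which arbitrary data can be interpolated from $\mathcal P_r$. There is $c>0$, depending only on $\mathcal C$ and $r$, such that*

$$[\alpha,\alpha]\ge c\,\omega^{r-2}\|\alpha\|_1^2\qquad(\mathcal Y\in\mathcal C,\ \alpha\in\mathcal N(\mathcal Y)).$$

*Proof.* We start from the Gaussian representation used in [18]. Put

$$g_a(t)=\int_0^t(t-u)e^{-au}\,du,\qquad G_a(\alpha,\alpha')=\sum_{y,z}\alpha_y\alpha'_z\,g_a(\|y-z\|^2).$$

Then $G_0=Q$. For $a>0$ we have $g_a(t)=(e^{-at}-1+at)/a^2$. Terms affine in $t$ contribute nothing to the double sum, so

$$a^2G_a(\alpha,\alpha')=\sum_{y,z}\alpha_y\alpha'_ze^{-a\|y-z\|^2}.\tag{4.3}$$

Expanding $e^{2ay^Tz}$ gives

$$a^2G_a(\alpha,\alpha)=\sum_{j\ge0}\frac{(2a)^j}{j!}\Big\|\sum_y\alpha_ye^{-a\|y\|^2}y^{\otimes j}\Big\|_F^2\ge0.\tag{4.4}$$

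For $t_0>0$, Taylor's formula reads

$$\psi(t+t_0)=\psi(t_0)+\psi'(t_0)t+\int g_s(t)e^{-st_0}\,d\nu(s).$$

Substitute $t=\Delta^2\|y-z\|^2$, sum against $\alpha_y\alpha_z$, and let $t_0\downarrow0$. Continuity of $\psi$, monotone convergence, and polarization give

$$\sum_{y,z}\alpha_y\alpha'_z\,\phi(\Delta\|y-z\|)=\Delta^4\int G_a(\alpha,\alpha')\,d\nu(s),\qquad a=s\Delta^2.\tag{4.5}$$

The measure $\nu$ is finite on bounded sets, and $a^2G_a(\alpha,\alpha)\to\sum_y\alpha_y^2$ as $a\to\infty$. Thus (4.5) also shows that $A(\Delta)<\infty$.

(a) Normalize so that $\|\alpha\|_1=\|\alpha'\|_1=1$, whence $|Q|\le8$. For $a\le1$, use $|g_a(t)-t^2/2|\le at^3/6$ with $t\le4$. For $a\ge1$, use $|G_a|\le a^{-2}$ from (4.3). In both ranges,

$$\big|G_a-(1+a)^{-2}Q\big|\le Ca(1+a)^{-3}.$$

Integrating and dividing by $A$ proves the first bound. The second follows because $\omega<1$.

(b) The interpolation hypothesis and compactness give

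$$\sum_{j\le r}\Big\|\sum_yv_yy^{\otimes j}\Big\|_F^2\ge c\|v\|_1^2$$

for all real weights $v$ on any $\mathcal Y\in\mathcal C$. For $0<a\le1$, take $v_y=\alpha_ye^{-a\|y\|^2}$. Then (4.4) yields $a^2G_a(\alpha,\alpha)\ge ca^r\|\alpha\|_1^2$.

For $a\ge1$ and $\mathcal Y\in\mathcal C$, the Gaussian matrices in (4.3), together with their limit $I$, form a compact set of positive definite matrices. Hence $a^2G_a(\alpha,\alpha)\ge c\|\alpha\|_1^2$ in this range. Combining the two ranges, and using continuity at $a=0$, we obtain

$$G_a(\alpha,\alpha)\ge c\Big(\frac a{1+a}\Big)^{r-2}\frac{\|\alpha\|_1^2}{(1+a)^2}.$$

Under the probability measure $(1+a)^{-2}d\nu/A$, the mean of $a/(1+a)$ is $\omega$. Jensen's inequality completes the proof. □

Any $p$ distinct points satisfy the hypothesis of (b) with $r=\max\{2,p-1\}$. Thus $[\cdot,\cdot]$ is an inner product on $\mathcal N$, and the model (4.1) exists and is unique.

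### 4.2 Accuracy of RBF Models

Write $h(y)=f(x+\Delta y)$ and $M(y)=m(x+\Delta y)$, and put $\lambda=\Delta^4A(\Delta)\sum_zw_z\delta_z\in\mathcal N(\mathcal Y)$. Then

$$\alpha(M)=[\alpha,\lambda]\qquad(\alpha\in\mathcal N).\tag{4.6}$$

For $y\in\mathcal U$, let $\varepsilon_y$ have least norm, in this inner product, among the elements of $\mathcal N$ of the form $\delta_y-\sum_{z\in\mathcal Y}u_z\delta_z$. It is orthogonal to $\mathcal N(\mathcal Y)$, so

$$h(y)-M(y)=\varepsilon_y(h-M)=\varepsilon_y(h).\tag{4.7}$$

The number $[\varepsilon_y,\varepsilon_y]$ is the squared power function [22] of the normalized kernel. We use it to screen additional points.

---

**Algorithm 2** Construction of a certified model, given $\Lambda$, $\theta>0$, and $p_{\max}\ge p_d$.

**2.1.** Choose a $\Lambda$-poised set $X$ of degree $d$, evaluate $f$ on $x+\Delta X$ where necessary, and set $\mathcal Y=X$.

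**2.2.** Examine in turn any previously evaluated points $x+\Delta y$ with $y\in\mathcal U$. Such a $y$ may be added to $\mathcal Y$ if $|\mathcal Y|<p_{\max}$ and, for the current $\mathcal Y$,
$$[\varepsilon_y,\varepsilon_y]\ge\theta\,\omega_\phi(\Delta)^{d-1}.$$

**2.3.** Return the model (4.1).

---

**Theorem 4.3.** *For $\phi\in\mathcal F$, Algorithm 2 returns a $(\kappa,\omega_\phi(\Delta))$-accurate model of degree $d$. The constant $\kappa$ depends only on $n,\Lambda,\theta$, and $p_{\max}$.*

*Proof.* Write $\omega=\omega_\phi(\Delta)$, and for $y\in\mathcal U$ let $\zeta_y=\delta_y-\sum_{z\in X}\ell_z(y)\delta_z$. This functional annihilates $\mathcal P_d$, and $\|\zeta_y\|_1\le1+p_d\Lambda$.

Suppose first that $\mathcal Y=X$. If $d=1$, the model is the linear interpolant and (2.1) applies. If $d=2$, Lemma 4.2(b) with $r=2$ gives

$$c\|\lambda\|_1^2\le[\lambda,\lambda]=\lambda(h)\le\|\lambda\|_1E_1,\qquad\text{so}\quad\|\lambda\|_1\le CE_1.\tag{4.8}$$

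Since $Q(\zeta_y,\lambda)=0$, Lemma 4.2(a) gives

$$|\zeta_y(M)|=|[\zeta_y,\lambda]|\le C\omega E_1.$$

The number $\zeta_y(M)$ is the difference at $y$ between $M$ and the quadratic interpolant of $h$. Together with (2.1), this proves (2.2).

Now let a point $z$ be added to a set $\mathcal Y\supseteq X$. The space $\mathcal N(\mathcal Y)$ gains the orthogonal direction $\varepsilon_z$, so the new error functional at $y$ is

$$\varepsilon_y-\frac{[\varepsilon_y,\varepsilon_z]}{[\varepsilon_z,\varepsilon_z]}\,\varepsilon_z.$$

Minimality and Lemma 4.2(a) give $[\varepsilon_y,\varepsilon_y]\le[\zeta_y,\zeta_y]\le C\omega^{d-1}$. By the Cauchy–Schwarz inequality and Step 2.2, the coefficient of $\varepsilon_z$ has magnitude at most $\sqrt{C/\theta}$. By (4.7), each addition therefore multiplies the maximum error by at most $1+\sqrt{C/\theta}$. There are fewer than $p_{\max}$ additions. □

The screening remains useful at small radii. Suppose that the enlarged sets lie in a compact family on which arbitrary data can be interpolated from $\mathcal P_{d+1}$. Since $\|\varepsilon_y\|_1\ge1$ for $y\notin\mathcal Y$, Lemma 4.2(b) shows that one $\theta>0$ admits their points at every radius.

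We next show that the factor $\omega_\phi$ in Theorem 4.3 cannot be improved.

**Theorem 4.4.** *Let $\mathcal Y$ be a finite $\mathcal P_2$-unisolvent subset of the open unit ball, and let $f$ be a quadratic with nonzero Hessian. There is $c>0$ such that, for all $\phi\in\mathcal F$, $x$, and $\Delta>0$, the RBF model on $x+\Delta\mathcal Y$ satisfies*

$$\max_{\mathcal B}|f-m|\ge c\,\omega_\phi(\Delta)^N\Delta^2.$$

*Here $N=1$ if $|\mathcal Y|=p_2$, and $N=2|\mathcal Y|-3$ otherwise.*

*Proof.* By unisolvence, $h$ does not agree with an affine function on $\mathcal Y$. Hence there is a fixed $\alpha_0\in\mathcal N(\mathcal Y)$ with $\alpha_0(h)=\Delta^2$. Equation (4.6) and Lemma 4.2(a) give $\|\lambda\|_1\ge c\Delta^2$.

Fix $v\ne0$ so small that $\mathcal Y\pm v\subset\mathcal U$ and $\mathcal Y\cap(\mathcal Y+v)=\emptyset$. Let $\lambda^\pm$ be the translates of $\lambda$ by $\pm v$, and put

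$$\alpha=\lambda-\lambda^+,\qquad\xi=2\lambda-\lambda^+-\lambda^-.$$

Translation changes a quadratic by an affine function, so $\xi$ annihilates $\mathcal P_2$. The inner product is translation invariant, and therefore

$$[\alpha,\alpha]=[\xi,\lambda]=\xi(M-h)\le4\|\lambda\|_1\max_{\mathcal U}|M-h|.$$

It remains to prove that $[\alpha,\alpha]\ge c\,\omega_\phi^N\|\lambda\|_1^2$. Since $\|\alpha\|_1=2\|\lambda\|_1$, the general case is Lemma 4.2(b) with $r=2|\mathcal Y|-1$.

Let $|\mathcal Y|=p_2$. The linear map $\lambda\mapsto W=\sum_z\lambda_zzz^T$ is then injective on $\mathcal N(\mathcal Y)$. For every vector $u$,

$$\sum_y\alpha_y(u^Ty)^3=-3(u^Tv)\,u^TWu.$$

Thus $\lambda\mapsto\sum_y\alpha_yy^{\otimes3}$ is also injective. The term $j=3$ of (4.4) now gives $G_a(\alpha,\alpha)\ge ca\|\lambda\|_1^2$ for $a$ below a fixed $a_0>0$. For $a\ge a_0$, the compactness argument for Gaussian matrices gives $G_a(\alpha,\alpha)\ge ca^{-2}\|\lambda\|_1^2$. Hence $G_a(\alpha,\alpha)\ge ca(1+a)^{-3}\|\lambda\|_1^2$ for all $a$, and (4.5) finishes the proof. □

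For the cubic, the error on a quadratic is therefore at least $c\Delta^2$ for every such pattern, however many points it has. If the constants are to be independent of the radius, the suggestion in [24, Section 6] is false for this kernel. The next theorem identifies the kernels for which it is true on sets of $p_2$ points.

**Theorem 4.5.** *For $\phi\in\mathcal F$, the following are equivalent.*

*(i) $\omega_\phi(\Delta)=O(\Delta)$ as $\Delta\to0$.*

*(ii) $\psi''(0+)<\infty$ and $\psi''(0+)-\psi''(t)=O(\sqrt t)$ as $t\to0$.*

*(iii) For every $\Lambda$ and every $f$ with a bounded Lipschitz Hessian on $\mathbb R^n$, the RBF models on the sets $x+\Delta X$, with $X$ $\Lambda$-poised of degree two and $\Delta\le\Delta_{\max}$, form a fully quadratic family.*

*Proof.* The functions $1-e^{-a}$, $1-(1+a)^{-2}$, and $a/(1+a)$ are within constant factors of one another. Hence (ii) says that $\nu$ is finite and

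$$J(\Delta)=\int\frac a{1+a}\,d\nu(s)=O(\Delta).\tag{4.9}$$

This implies (i), since $B\le J$ and $A$ is nonincreasing. Conversely, $A'/A=-4\omega_\phi/\Delta$. Under (i), the total mass $A(0+)$ of $\nu$ is therefore finite and $A(0+)-A(\Delta)=O(\Delta)$, which gives (4.9). Theorem 4.4 shows that (iii) implies (i).

Assume (i) and (ii). Since $\nu$ is finite, $\psi(t)=\psi(0)+\psi'(0)t+\int g_s(t)\,d\nu(s)$. Since $\lambda$ annihilates $\mathcal P_1$, the function $y\mapsto\sum_z\lambda_z\|y-z\|^4$ belongs to $\mathcal P_2$. Consequently $M$ is the sum of a quadratic and $A^{-1}\int R_a\,d\nu$, where

$$R_a(y)=\sum_z\lambda_z(g_a-g_0)(\|y-z\|^2).$$

We claim that $\|R_a\|_{C^3(\mathcal U)}\le C\|\lambda\|_1\,a/(1+a)$. For $a\le1$, this follows from $(g_a-g_0)''(t)=e^{-at}-1$. For $a\ge1$, use

$$\sum_z\lambda_zg_a(\|y-z\|^2)=a^{-2}\sum_z\lambda_ze^{-a\|y-z\|^2}+a^{-1}\sum_z\lambda_z\|z\|^2,$$

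noting that the $j$th derivatives of these Gaussians are $O(a^{j/2})$.

By (4.8), $\|\lambda\|_1=O(\Delta^2)$. With (4.9) and Taylor's theorem for $h$, we conclude that $h-M$ is a quadratic plus a function whose $C^{2,1}(\mathcal U)$ norm is $O(\Delta^3)$. Theorem 4.3 gives $\max_{\mathcal U}|h-M|=O(\Delta^3)$, so that quadratic has coefficients $O(\Delta^3)$. Thus $\|h-M\|_{C^{2,1}(\mathcal U)}=O(\Delta^3)$. Undoing the scaling gives (iii). □

### 4.3 RBF Models in the Trust Region Algorithm

We can now state the main result.

**Theorem 4.6.** *Let $\phi\in\mathcal F$, fix the parameters (3.1), and let Algorithm 1 obtain its certified models from Algorithm 2.*

*(a) For $d=1$ or $d=2$, every run on a problem satisfying (AF1) has $\nabla f(x_k)\to0$.*

*(b) Let $d=2$ and $n\ge3$. We have $\sigma(x_k)\to0$ for every $\Lambda$, every problem satisfying (AF2), and every run if and only if*

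$$\lim_{\Delta\to0}\omega_\phi(\Delta)=0.$$

*(c) Let $d=2$ and $n\ge2$. We have $\liminf_k\sigma(x_k)=0$ for every $\Lambda$, every problem satisfying (AF2), and every run if and only if*

$$\liminf_{\Delta\to0}\omega_\phi(\Delta)=0.$$

*The sufficiency statements hold in every dimension.*

*Proof.* Theorem 4.3 verifies (AM) with $\omega=\omega_\phi$. Theorem 3.3 then gives (a) and sufficiency in (b) and (c). Necessity is Theorem 5.2 below. □

In particular, under (AF2) and with $d=2$, every accumulation point is second-order critical for the Gaussian, multiquadric, and Matérn 5/2 functions of Table 4.1. When the Hessian of $f$ is Lipschitz, Theorem 3.4 applies to these kernels as well. The example $\psi''(t)=\log(1+1/t)$ is second-order convergent even though its models are not fully quadratic.

## 5 Failure at Saddle Points

Throughout this section $d=2$. On points near a suitable quadric, a quadratic looks almost linear. A kernel whose index stays away from zero then produces an almost linear model.

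### 5.1 Necessity of the Conditions

**Lemma 5.1.** *Let $n\ge2$ and $\omega_0>0$. There are $\tau>0$ and a set $X$, $\Lambda$-poised of degree two for some $\Lambda$, with the following property. Suppose that $\phi\in\mathcal F$, $\omega_\phi(\Delta)\ge\omega_0$, and*

$$\left|\frac{f(x+\Delta y)-f(x)}{\Delta^2}-\chi_1(y)^2\right|\le2\tau\qquad(y\in\mathcal U).\tag{5.1}$$

*Then $f>f(x)$ at every point of $x+\Delta X$ other than $x$, and at every trial point satisfying (3.2) for the RBF model on $x+\Delta X$.*

*Proof.* Let $X_0$ consist of $0$ and $p_2-1$ distinct points of the open unit ball on the hyperplane $\chi_1=1/2$, the first $n$ of which are linearly independent. Let $\mathcal C$ be the family obtained by moving each nonzero point by at most $t_0$. Choose $t_0\le1/4$ so that the points stay distinct and in $\mathcal U$, and those $n$ points stay independent.

Let $M$ be the RBF interpolant of data bounded by $1$ on a member of $\mathcal C$. Lemma 4.2(b) gives

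$$c\,\omega_0^{p_2-3}\|\lambda\|_1^2\le[\lambda,\lambda]\le\|\lambda\|_1.$$

Apply (4.6) and Lemma 4.2(a) to the error functional of linear interpolation at $0$ and the $n$ independent points. This gives $|M|\le C_1$ on $\mathcal U$, where $C_1$ depends only on $\mathcal C$ and $\omega_0$.

Choose $t\in(0,t_0]$ and $\tau>0$ with

$$C_1(t+2\tau)\le\kappa_d/8,\qquad2\tau<\kappa_d^2/16.$$

The quadratic interpolation determinant is a nonzero polynomial in the nonzero points. We can therefore obtain a $\mathcal P_2$-unisolvent set $X$ by moving each of them by at most $t$.

Let $\tilde h$ be the quotient in (5.1), and let $M$ now be its RBF interpolant on $X$. On $X$ we have $|\tilde h-\chi_1/2|\le t+2\tau$. Affine functions are reproduced exactly, so

$$|M-\chi_1/2|\le\kappa_d/8\quad\text{on }\mathcal U.$$

In particular $\min_{\mathcal U}M\le-3/8$, while $M(0)=0$. If the step $\Delta y$ satisfies (3.2), then $M(y)\le-3\kappa_d/8$, and so $\chi_1(y)\le-\kappa_d/2$. Hence $\tilde h(y)\ge\kappa_d^2/4-2\tau>0$. At the nonzero points of $X$ we have $\chi_1\ge1/4$, so $\tilde h\ge1/16-2\tau>0$. □

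**Theorem 5.2.** *Let $\phi\in\mathcal F$, and fix the parameters (3.1).*

*(a) If $n\ge2$ and $\liminf_{\Delta\to0}\omega_\phi(\Delta)>0$, there are $\Lambda$, a coercive quartic polynomial $f$, and a run that stays at a strict saddle point. Every model in the run is certified, and no lower value of $f$ is ever observed.*

*(b) If $n\ge3$ and $\limsup_{\Delta\to0}\omega_\phi(\Delta)>0$, there are $\Lambda$, a bounded function $f$ with bounded derivatives through order three, and a run with $\limsup_k\sigma(x_k)>0$.*

*Proof.* (a) The index has a positive lower bound $\omega_0$ on $(0,\Delta_0]$. Take $X$ and $\tau$ from Lemma 5.1, let $x_0=0$, and set

$$f(x)=\chi_1(x)^2-\tau\chi_2(x)^2+\tau\|x\|^4/\Delta_0^2.\tag{5.2}$$

Then (AF2) holds, $\nabla f(0)=0$, and $\lambda_{\min}(\nabla^2f(0))=-2\tau$. Condition (5.1) holds at $x=0$ for all $\Delta\le\Delta_0$. Use the model on $\Delta_kX$ at every iteration. By Lemma 5.1 and induction, every iteration is unsuccessful and $x_k=0$, whichever steps satisfying (3.2) are chosen.

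(b) We prescribe the iterates first and then construct $f$.

*Scales.* Choose $T_j\downarrow0$ with $\sum_jT_j^2<\infty$ and $\inf_j\omega_\phi(T_j)>0$. Fix $R>\max\{\gamma_1,\sqrt{2/\eta}\}$. By (3.3), the index has a common lower bound $\omega_0>0$ on the intervals $[T_j,RT_j]$. Take $X$ and $\tau$ from Lemma 5.1.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'\le2$. Discard initial terms of $(T_j)$ so that $RT_1\le\Delta_0$ and $\kappa_cRT_1\max|S'''|\le\tau$.

*Iterates.* Let $e_i$ denote the coordinate vectors. Put $x_k=z_ke_3$, with $z_0=0$, and proceed in stages $j=1,2,\dots$. During stage $j$, set

$$(z_{k+1},\Delta_{k+1})=\begin{cases}(z_k+\Delta_k,\ \gamma_1\Delta_k)&\text{if }\Delta_k\le T_j,\\(z_k,\ \gamma_0\Delta_k)&\text{if }\Delta_k>T_j.\end{cases}$$

Call an index of the first kind a *move*. Stage $j$ ends as soon as $z_k\ge8j\Delta_0$. Its moves have lengths in $(\gamma_0T_j,T_j]$, so it is finite. All radii are at most $\Delta_0$.

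*Objective.* Define

$$g(z)=-\kappa_c\sum_{k\text{ a move}}\Delta_k^3\,S\Big(\frac{z-z_k}{\Delta_k}\Big).$$

The summands vary on intervals with disjoint interiors, so $g$ has bounded derivatives through order three, with $|g'''|\le\kappa_c\max|S'''|$. Also $g'(z_k)=g''(z_k)=0$ for all $k$. The total decrease of $g$ during stage $j$ is at most $9\kappa_c\Delta_0T_j^2$, so $g$ is bounded.

Let $u\ge0$ be smooth and compactly supported, with $u(t)=t^2$ for $|t|\le\Delta_0$. Let $b:\mathbb R\to[0,1]$ be smooth and $8\Delta_0$-periodic, with $b=0$ on $[-2\Delta_0,2\Delta_0]$ and $b=1$ on $[3\Delta_0,5\Delta_0]$. Set

$$f=u(\chi_1)-\tau\,b(\chi_3)\,u(\chi_2)+g(\chi_3).$$

*Verification.* At a move, use the uncertified linear interpolant at $x_k$ and the points $x_k+\Delta_ke_i$, and take $s_k=\Delta_ke_3$. The predicted and actual decreases both equal $\kappa_c\Delta_k^3$, so the iteration succeeds.

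At any other index of stage $j$, use the certified model on $x_k+\Delta_kX$. If $\Delta_k\le RT_j$, then (5.1) holds by the bound on $g'''$, and Lemma 5.1 shows that the iteration is unsuccessful.

If $\Delta_k>RT_j$, no move has yet occurred in this stage, because $R>\gamma_1$. Thus $z_k$ is within $\Delta_0$ of $8(j-1)\Delta_0$, and $b(\chi_3)=0$ on $\mathcal B_k$. Since $g$ is nonincreasing and $|g'|\le2\kappa_cT_j^2$ on $[z_k,\infty)$,

$$f(x_k)-\min_{\mathcal B_k}f\le2\kappa_cT_j^2\Delta_k<\eta\kappa_c\Delta_k^3.$$

This iteration is also unsuccessful. Taking $x_{k+1}=x_k$ in Step 1.5, we obtain the prescribed sequence as a run.

Every stage contains an iterate with $b(z_k)=1$, and there $\sigma(x_k)\ge2\tau$. □

Lemma 5.1 is uniform in $\phi$, which has a consequence for scaling. The function $\phi(\cdot/\gamma)$ has index $\omega_\phi(\Delta/\gamma)$. If the shape parameter $\gamma$ is kept proportional to $\Delta_k$, this index is constant. The example (5.2) then applies to every $\phi\in\mathcal F$, including the Gaussian.

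### 5.2 Generic Patterns for Cubic and Thin-Plate Spline Models

The constant $\Lambda$ in Lemma 5.1 may be large. For the scale-invariant kernels, failure does not depend on poor geometry.

**Theorem 5.3.** *Let $n\ge2$ and $p\ge p_2$, and let $\phi(r)=r^\beta$ with $2<\beta<4$, or $\phi(r)=r^2\log r$. For almost every $\mathcal Y=\{0,y_2,\dots,y_p\}\subset\mathcal U$, the models on $x+\Delta\mathcal Y$ meet the requirements of Algorithm 2 for suitable $\Lambda,\theta,p_{\max}$ independent of $\Delta$, and there is $\tau>0$ with the following property. Every run on (5.2) that starts at $0$, always uses these as its certified models, and declines the optional move in Step 1.5 remains at $0$, provided that Step 1.1 also uses these models.*

*Proof.* For these kernels, $\phi(\Delta r)$ is a positive multiple of $\phi(r)$ plus a multiple of $r^2$. Hence neither $[\cdot,\cdot]$ nor the interpolation operator on $\mathcal Y$ depends on $\Delta$. For almost every $\mathcal Y$, the points are distinct and the first $p_2$ are $\mathcal P_2$-unisolvent. Since $\omega_\phi$ is constant, the first assertion follows.

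Let $M_0$ interpolate $\chi_1^2$ on $\mathcal Y$. It is differentiable because $\phi'(0)=0$. Multiply $\partial_1M_0(0)$ by the determinant of the linear system defining (4.1). By Cramer's rule, the product extends to a real analytic function on the set of tuples of distinct nonzero points $(y_2,\dots,y_p)$ of $\mathbb R^n$. This set is connected, being the complement of finitely many subspaces of codimension $n\ge2$.

If the points $y_i$ lie on the hyperplane $\chi_1=1/2$ and span it affinely, then $M_0=\chi_1/2$ and the product is nonzero. It is therefore nonzero almost everywhere. For such $\mathcal Y$ we have $M_0(0)=0$ and $\nabla M_0(0)\ne0$, so $\mu=-\min_{\mathcal U}M_0>0$.

For (5.2) and $\Delta\le\Delta_0$, the function $f(\Delta y)/\Delta^2$ is within $\tau$ of $\chi_1^2$ on $\mathcal U$. Its interpolant is thus within $C_{\mathcal Y}\tau$ of $M_0$. The predicted decrease is at least $\kappa_d(\mu-C_{\mathcal Y}\tau)\Delta^2$, whereas the actual decrease is at most $\tau\Delta^2$. For small $\tau$, the second test in Step 1.3 fails at every radius. □

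## 6 Conclusions and Perspectives

For Algorithm 1, first-order convergence holds for every radial function in $\mathcal F$, while second-order convergence is decided by the index $\omega_\phi$. A vanishing index is necessary and sufficient for the guarantee in Theorem 4.6(b). The rate $O(\Delta)$ is necessary and sufficient for fully quadratic models on poised sets of $p_2$ points. Gaussians and multiquadrics with a fixed shape parameter satisfy both conditions. The cubic, which performed best in the experiments of [24], satisfies neither.

Several questions remain. Our class omits kernels that are conditionally positive definite only up to some dimension, such as the compactly supported ones. We have not tracked the dependence of the constants on $n$, and our certified models use only points inside the trust region. The counterexamples also leave open whether a particular rule for adapting or redrawing the pattern can make cubic models with a linear tail second-order convergent.
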